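# Hidden Numerical Rewards: A Worst-Case Limit on Ordinal Replanning over Long Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many decision problems the outcomes can be ranked, but any numbers attached to them are arbitrary. Ordinal variants of Monte Carlo tree search try to avoid this bias by working with the ranking alone. We ask whether any planner can obtain better guarantees in this way. We consider finitely many totally ordered terminal outcomes, and all planners that choose each move from the part of the decision process that is still reachable, without memory of discarded branches. No preference relation or rationality axiom is assumed. We prove that every such planner has a hidden numerical reward. On problems of horizon $H$, exact maximization of this one reward matches the planner's worst-case guarantee under every monotone Lipschitz criterion at once, up to $O(H^{-1/12})$, whatever the number of outcomes. For three outcomes, the optimal error of a hidden reward is $H^{-1/2}$ up to logarithmic factors. For $n+1$ outcomes with $n$ even, the best probability of not losing a duel that such a planner can guarantee tends to $1-4^{-1/n}$, and an explicit numerical reward attains this value.

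## 1 Introduction

A reinforcement learning agent is usually told what to do by a numerical reward. Often the designer knows only which outcomes are better than which, and the numbers add commitments that nobody intended. Joppen and Fürnkranz [1] illustrate this with a medical treatment that leaves a patient *dead*, *unchanged* or *healthy*. Any numerical encoding fixes a rate at which deaths are exchanged for cures. They propose Ordinal Monte Carlo Tree Search (O-MCTS), which uses only the ranking, and call for a closer study of alternatives to numerical rewards.

For a single decision, the alternatives can be much better. By the minimax theorem, some mixture of actions wins a duel against every other action at least as often as it loses. On a long scale, no fixed encoding comes close to this guarantee. In this paper we ask whether any advantage of this kind survives a long sequence of decisions.

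**Replanning.** A tree search agent looks ahead from its current state, makes one move, and searches again. We study every agent of this form. It may be ordinal or numerical, randomized, intransitive or discontinuous, and it may use unlimited computation.

We show that its worst-case advantage over numerical rewards vanishes as the horizon grows. For every such agent there is one reward $u$ with the following property. Whenever $u$ rates an outcome distribution $P$ at least as highly as another distribution $Q$, there is a problem in which the agent does essentially no better than $P$, although essentially $Q$ was available. Thus the agent makes, in some problem, every trade that $u$ would make, or a worse one.

Section 2 introduces the model and earlier work. Section 3 presents the main theorem, and Section 4 treats the medical example and duels. The proofs of the theorems are in the appendix.

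## 2 Planning with Ordinal Outcomes

### 2.1 Outcomes and Rewards

The outcomes are $O=\{0,1,\dots,n\}$ with $n\ge1$, and larger is better. A *lottery* is a distribution on $O$. We identify it with its vector of tail probabilities $P_t=\Pr(X\ge t)$, $1\le t\le n$. The lotteries then form a simplex $\Delta\subset[0,1]^n$, and the coordinatewise order $P\ge Q$ is stochastic dominance. We write $e_i$ for the sure outcome $i$ and $\mathbf 1$ for the all-ones vector.

A *reward* is a nondecreasing function $u:O\to[0,1]$ with $u(0)=0$ and $u(n)=1$. Its expectation under $P$ is
$$\langle u,P\rangle=\sum_{t=1}^n\bigl(u(t)-u(t-1)\bigr)P_t .$$
Rewards therefore correspond to nonnegative weight vectors with sum one.

### 2.2 Markov Decision Processes

We consider finite Markov decision processes that end in an outcome after $H$ moves, and we identify a state with the process that starts there. Let $\mathcal S_0=O$. Let $\mathcal T_h$ be the set of finitely supported distributions on $\mathcal S_h$. We call its elements *problems*. A state in $\mathcal S_{h+1}$ is a finite nonempty list $(T_1,\dots,T_A)$ of problems in $\mathcal T_h$, where $T_a$ is the transition distribution of action $a$.

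Shorter processes are padded with dummy states $(T,T)$. One dummy move also turns a start distribution into a single start state.

The lotteries that policies can achieve form the convex sets
$$\mathcal Q(i)=\{e_i\},\qquad \mathcal Q(T)=\sum_sT(s)\,\mathcal Q(s),\qquad \mathcal Q(T_1,\dots,T_A)=\operatorname{conv}\bigcup_a\mathcal Q(T_a).$$

### 2.3 Monte Carlo Tree Search and Other Planners

A *planner* for horizon $H$ is any map $\pi$ that assigns a distribution over actions to each state in $\mathcal S_1\cup\dots\cup\mathcal S_H$. It is applied at every move with fresh randomness. We write $P_T$ and $P_s$ for the lotteries it obtains from a problem $T$ and a state $s$.

A planner knows the scale, the time, and the exact model of everything that can still happen. It does not know about branches that can no longer be reached. UCT [2], preference-based MCTS [3] and O-MCTS [1] are planners for every search budget, provided that each search starts from an empty tree. So is backward induction with quantiles, risk measures or lexicographic rules. So is an agent that solves the entire remaining problem for any objective, executes the first move, and solves again.

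A *$u$-maximizer* is a planner that solves the Bellman equation for the reward $u$ exactly. It satisfies $\langle u,P_T\rangle\ge\langle u,Q\rangle$ for all $T$ and all $Q\in\mathcal Q(T)$.

A policy computed once for the whole problem need not be a planner, even if it is Markov, because its action in one state may depend on other branches. The unbeatable policies of Gilbert et al. [4], and the stationary policies of Colaço Carr et al. [5] for average preferences, are computed in this way.

### 2.4 Axiomatic Arguments for Numerical Rewards

The closest earlier results derive numerical rewards from exact consistency. Hammond [6] considers behavior in decision trees that agrees with itself on subtrees and whose consequences depend only on the set of feasible consequences. With a continuity assumption, such behavior maximizes expected utility. Machina [7] discusses how other objectives conflict with ignoring branches that were not realized.

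In reinforcement learning, Shakerinava and Ravanbakhsh [8] and Bowling et al. [9] characterize the preference relations that rewards represent, starting from the von Neumann–Morgenstern axioms. Marthe et al. [10] show that, up to monotone transformations, the mean and the exponential utilities are the only continuous functionals of the cumulative return that distributional dynamic programming optimizes exactly.

These results leave our question open for two reasons.

1. *They assume a consistency that ordinal search lacks.* O-MCTS ranks actions by their Borda scores, which change when a third action is added.
2. *They concern exact representation or exact optimality.* A planner that violates the axioms could still have better guarantees than every reward maximizer. For a single decision, this does happen.

We keep only the requirement that behavior depends on the current subtree. Our conclusion is a complete class statement in the spirit of Wald [11].

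## 3 Hidden Rewards

### 3.1 The Main Theorem

Fix a planner for horizon $H$. A pair of lotteries $(P,Q)$ is *$\varepsilon$-realized* if there are $T\in\mathcal T_H$ and $Q'\in\mathcal Q(T)$ with
$$P_T\le P+\varepsilon\mathbf 1\qquad\text{and}\qquad Q'\ge Q-\varepsilon\mathbf 1 .$$
Up to $\varepsilon$, the planner gets at most $P$ in a problem where at least $Q$ was available. A reward $u$ is an *$\varepsilon$-hidden reward* of the planner if every pair with $\langle u,P\rangle\ge\langle u,Q\rangle$ is $\varepsilon$-realized.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $n,H\ge1$, every planner for horizon $H$ has an $\varepsilon_H$-hidden reward, where $\varepsilon_H=CH^{-1/12}$. Problems with two actions per state suffice to realize the pairs.*

*Proof.* See Appendix A. ∎

The proof tracks the best value that can have been available when the planner ends up with a given lottery. Chance moves make this function concave. The need to choose forces the functions for different rewards to order lotteries in nearly the same way. The hidden reward is, approximately, the least concave representation of that common order.

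### 3.2 Worst-Case Guarantees

A *criterion with constant $\Lambda$* is a function $\kappa:\Delta\times\Delta\to\mathbb R$ that scores the obtained lottery against an available one, such that for all $\varepsilon\ge0$,
$$P'\le P+\varepsilon\mathbf 1,\quad Q'\ge Q-\varepsilon\mathbf 1\quad\Longrightarrow\quad\kappa(P',Q')\le\kappa(P,Q)+\Lambda\varepsilon .$$
One example, with $\Lambda=2$, is the winning probability $\Pr(X>Y)+\frac12\Pr(X=Y)$ of [1], for independent $X\sim P$ and $Y\sim Q$. Another is the negative regret $\inf_w\langle w,P-Q\rangle$ over any nonempty set of candidate rewards $w$. The *guarantee* of a planner is
$$G_\kappa(\pi)=\inf\{\kappa(P_T,Q):T\in\mathcal T_H,\ Q\in\mathcal Q(T)\}.$$

**Corollary 1.** *For every planner $\pi$ there is one reward $u$ such that, for every $u$-maximizer $\pi_u$ and every criterion $\kappa$ with constant $\Lambda$,*
$$G_\kappa(\pi)-\Lambda\varepsilon_H\ \le\ \inf_{\langle u,P\rangle\ge\langle u,Q\rangle}\kappa(P,Q)\ \le\ G_\kappa(\pi_u).$$

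*Proof.* Take $u$ from Theorem 1. Every pair in the infimum is $\varepsilon_H$-realized for $\pi$, and every pair that arises for $\pi_u$ occurs in the infimum. ∎

This also gives a quantitative counterpart of the exact characterizations in Section 2.4. Let $\Phi:\Delta\to\mathbb R$ be an objective that is nondecreasing and $1$-Lipschitz in the maximum norm. Let $d(\Phi)$ be its uniform distance from the set of functions $g(\langle u,\cdot\rangle)$, where $u$ is a reward and $g$ is nondecreasing.

**Corollary 2.** *For every such $\Phi$,*
$$2d(\Phi)-2\varepsilon_H\ \le\ \inf_\pi\ \sup_{T\in\mathcal T_H,\ Q\in\mathcal Q(T)}\bigl(\Phi(Q)-\Phi(P_T)\bigr)\ \le\ 2d(\Phi).$$

*Proof.* If $\Phi$ is within $d$ of $g(\langle u,\cdot\rangle)$, a $u$-maximizer loses at most $2d$. Conversely, suppose that $\pi$ loses at most $r$, and take $u$ from Theorem 1. Put $g(t)=\max\{\Phi(Q):\langle u,Q\rangle\le t\}$ for $t\in[0,1]$. Then $0\le g(\langle u,P\rangle)-\Phi(P)\le r+2\varepsilon_H$ for all $P$. Shifting $g$ by a constant gives $d(\Phi)\le r/2+\varepsilon_H$. ∎

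### 3.3 Discussion

**Worst Case and Typical Case.** The results compare guarantees over all problems of a given horizon, and the benchmark is an exact maximizer. On a particular game, or with a small search budget, an ordinal planner may still perform better, as in the experiments of [1].

**Reward Shaping.** For long horizons, a designer of planners who cares about these guarantees loses almost nothing by searching over rewards only. Removing the numbers from an algorithm leaves the choice of $u$ to the algorithm. The hidden reward need not be unique, and we do not give an efficient method for finding it.

**Memory.** The restriction to replanning is essential, as Section 4.2 shows. The theorem does not cover agents that carry a target, a random seed or search statistics from one move to the next.

## 4 Two Settings

### 4.1 Medical Treatment

Let $n=2$, with outcomes dead, unchanged and healthy. A reward is then a single number $p=u(1)$. If it is $\varepsilon$-hidden, both of the following occur.

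- In one problem, the planner cures at most a fraction $\varepsilon$ of the patients, although a fraction $p-\varepsilon$ could be cured.
- In another, at least a fraction $1-p-\varepsilon$ die under the planner, although some policy loses at most a fraction $\varepsilon$.

So every planner has an exchange rate. Minimizing deaths before anything else, which is the aim of the hierarchical bandit in [1], corresponds to the endpoint $p=1$. On this scale we can determine the error almost exactly.

**Theorem 2.** *Let $n=2$ and $H\ge2$. Every planner has an $\varepsilon$-hidden reward with $\varepsilon=O(H^{-1/2}\ln^{3/2}H)$. Some planner has no $\varepsilon$-hidden reward with $\varepsilon<2^{-14}H^{-1/2}$.*

*Proof.* See Appendix B. ∎

### 4.2 Duels

Let $\omega(P,Q)=\Pr(X\ge Y)$ for independent $X\sim P$ and $Y\sim Q$. This probability of not losing a duel is a purely ordinal criterion with constant $2$.

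**Theorem 3.** *Let $n$ be even and $c=4^{-1/n}$. Every planner satisfies $G_\omega\le1-c+2\varepsilon_H$. At every horizon, $G_\omega\ge1-c$ holds for every maximizer of the reward*
$$u^*(i)=\begin{cases}1-c^{\,i},& i\le n/2,\\ c^{\,n-i},& i\ge n/2.\end{cases}$$

*Proof.* See Appendix C. ∎

The best long-horizon guarantee is therefore about $(\ln4)/n$ on a long scale. The reward that attains it spreads the extreme outcomes apart and compresses the middle ones. In contrast, an agent that commits to a policy for the whole problem can guarantee $1/2$ on every scale, by the minimax theorem applied to $\mathcal Q(T)$; see [4].

## 5 Conclusion

We have shown that, on a finite ordered scale, every agent that replans from its current state has a hidden numerical reward. As the horizon grows, maximizing that reward matches the agent's worst-case guarantees under all monotone Lipschitz criteria. An ordinal method that is to do better in this sense must carry information from one search to the next.

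Two questions remain open. The best error bound that is uniform in $n$ lies between the orders $H^{-1/2}$ and $H^{-1/12}$. We also do not know whether an agent with $k$ memory states can do better than one that initially chooses among $k$ fixed rewards.

## Appendix A: Proof of Theorem 1

Fix the planner. In this appendix all problems have two actions per state.

### A.1 Available Values

Mixing problems mixes both $P_T$ and $\mathcal Q(T)$. Hence the set of $\varepsilon$-realized pairs is convex. Every pair with $P\ge Q$ is $0$-realized, by the lottery $Q$ padded with dummy moves.

For a reward $w$, let $V_w(T)=\max_{Q\in\mathcal Q(T)}\langle w,Q\rangle$. For $0\le h\le H$ and $x\in\mathbb R^n_{\ge0}$, define
$$f_w^h(x)=\sup\{V_w(T):T\in\mathcal T_h,\ P_T\le x\}\in[0,1].$$
The set is nonempty because $e_0=0$.

**Lemma 1.** *Let $v,w$ be rewards.*

*(a) The function $f_w^h(x)$ is concave in $x$ and nondecreasing in $x$ and $h$. It satisfies $f^h_w(P)\ge\langle w,P\rangle$ for $P\in\Delta$.*

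*(b) For $0\le\lambda\le1$ we have $f_w^h(\lambda x)\ge\lambda f_w^h(x)$. In particular, if $\theta\ge0$ and $y\le(1+\theta)x$, then $f_w^h(y)\le f_w^h(x)+\theta$.*

*(c) If $h<H$ and $z$ lies on the segment $[x,y]$, then $f_v^{h+1}(z)\ge f_v^h(x)$ or $f_w^{h+1}(z)\ge f_w^h(y)$.*

*(d) If $f_w^H(P+\varepsilon\mathbf 1)>\langle w,Q\rangle-\varepsilon$ for every reward $w$, then $(P,Q)$ is $\varepsilon$-realized.*

*Proof.* Part (a) follows by mixing and padding. Part (b) follows from concavity and $f^h_w(0)\ge0$.

Suppose both inequalities in (c) fail. Choose $T,T'\in\mathcal T_h$ with
$$P_T\le x,\quad V_v(T)>f_v^{h+1}(z),\qquad P_{T'}\le y,\quad V_w(T')>f_w^{h+1}(z).$$
In the state $(T,T')$ the planner picks $T$ with some probability $\nu$. Its lottery is then at most $m=\nu x+(1-\nu)y$, while both $V_v(T)$ and $V_w(T')$ are available. So $f_v^{h+1}$ exceeds $f_v^{h+1}(z)$ at $x$ and at $m$, and by concavity on all of $[x,m]$. Likewise $f_w^{h+1}$ exceeds $f_w^{h+1}(z)$ on $[m,y]$. One of these segments contains $z$, a contradiction.

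For (d), the union of the sets $\mathcal Q(T)$ over $T\in\mathcal T_H$ with $P_T\le P+\varepsilon\mathbf 1$ is nonempty and convex. If it misses $Q-\varepsilon\mathbf 1+\mathbb R^n_{\ge0}$, a nonzero nonnegative vector separates the two sets. Normalized to sum one, this vector is a reward that violates the hypothesis. ∎

### A.2 Comparing Two Lotteries

In Lemma 1(c), the planner can compromise between $x$ and $y$. Over many moves it has to take a side.

**Lemma 2.** *For $0<\delta\le1$ there is an integer $L(\delta)=O(\delta^{-2}\ln^3(6/\delta))$ with the following property. If $L=L(\delta)$ and $h_0+L\le H$, then for all rewards $v,w$ and all $x,y\in[\delta,2]^n$,*
$$f_v^{h_0+L}(y)\ge f_v^{h_0}(x)-\delta\qquad\text{or}\qquad f_w^{h_0+L}(x)\ge f_w^{h_0}(y)-\delta .$$

*Proof.* Write $f^h=f_v^{h_0+h}$ and $g^h=f_w^{h_0+h}$, and assume that the first alternative fails. We transport the value of $g$ along a level curve of $f$. Put
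$$D=\ln(6/\delta),\qquad K=\lceil32D^2/\delta\rceil,\qquad\beta=D/K,\qquad L=\lceil64KD/\delta\rceil .$$
Then $D\ge1$, $\beta\le1$, $L\ge4K$ and $e^{-2(D-\beta)}\le\delta^2/4$. For $-K\le k\le K$, let $z_k=e^{-k\beta}x+e^{k\beta}y$. Since $x,y\in[\delta,2]^n$,
$$y\le e^{-D}z_K\le(1+\delta/2)\,y,\qquad e^{(1-K)\beta}z_{1-K}\le(1+\delta/2)\,x.\tag{1}$$

*The level curve.* For $0\le h\le L$, let
$$r_k^h=\min\{r:f^h(e^rz_k)\ge f^0(x)\}.$$
We have $e^{k\beta}z_k\ge x$. We also have $e^{k\beta-2D}z_k\le e^{-D}z_K$, and $f^h(e^{-D}z_K)\le f^L(y)+\delta/2<f^0(x)$ by (1) and Lemma 1(b). Since $f^h$ is continuous on the open positive orthant, the minimum exists and
$$k\beta-2D\le r_k^h\le k\beta.\tag{2}$$
Moreover, $r^h_k$ is nonincreasing in $h$, and $|r^h_{k+1}-r^h_k|\le\beta$ because $z_k\le e^\beta z_{k\pm1}$.

*One step.* Let $|k|<K$ and $h<L$. For real $a,b$, the segment from $e^az_{k-1}$ to $e^bz_{k+1}$ contains the point
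$$m=\frac{2\cosh\beta}{e^{-a}+e^{-b}}\,z_k\le e^{(a+b+\beta^2)/2}z_k.\tag{3}$$
Define
$$d_k^h=r_{k-1}^h+r_{k+1}^h-2r_k^{h+1}+\beta^2 .$$
Taking $a=r^h_{k-1}$ and $b=r^h_{k+1}$ in (3), concavity of $f^h$ gives $2r_k^h\le a+b+\beta^2$. Hence $d_k^h\ge0$.

Now keep $a=r^h_{k-1}$ and take any $b<r^h_{k+1}-d_k^h$. The exponent in (3) is then smaller than $r_k^{h+1}$, so $f^{h+1}(m)<f^0(x)\le f^h(e^az_{k-1})$. By Lemma 1(c), $g^{h+1}(m)\ge g^h(e^bz_{k+1})$.

Write $B_k^h=g^h(e^{r_k^h}z_k)$ for the values of $g$ on the curve. By Lemma 1(b), $B_k^{h+1}\ge e^{b-r^h_{k+1}}B^h_{k+1}$. Letting $b$ increase to its bound gives
$$B_k^{h+1}\ge e^{-d_k^h}B^h_{k+1}\ge B^h_{k+1}-d_k^h.\tag{4}$$

*Summing the losses.* The number $d_k^h$ is the sum of a second difference of $r^h$ in $k$, the term $2(r_k^h-r_k^{h+1})$, and $\beta^2$. The first part telescopes in $k$ and the second in $h$. With (2), this gives
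$$\sum_{0\le h<L}\ \sum_{|k|<K}d_k^h\le2\beta L+8KD+2K\beta^2L\le4D\beta L+8KD .$$
For $0\le h\le L-2K+1$, consider the diagonal $d^h_{K-1},d^{h+1}_{K-2},\dots,d^{h+2K-2}_{1-K}$. These diagonals are disjoint, and there are at least $L/2$ of them. So one has sum at most $8D\beta+16KD/L\le\delta/2$.

Along this diagonal, (4) gives $B_{1-K}^{h+2K-1}\ge B_K^h-\delta/2$. By (1) and (2), $B_K^h\ge g^0(y)$ and $B_{1-K}^{h+2K-1}\le g^L(x)+\delta/2$. This is the second alternative. ∎

### A.3 A Least Concave Reward

The next lemma is an error-tolerant version of Debreu's construction of a least concave utility [12]. Taking the smallest function that no permitted gamble improves is also the basic device of Dubins and Savage [13].

Let $I\subseteq O$ contain $0$ and $n$. A *ruler* is a strictly increasing real function $\sigma$ on an interval of $I$. Fix a family of rulers. A function $\psi$ on $I$ is *$\rho$-concave* if
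$$\psi(l)\ge(1-p)\psi(j)+p\,\psi(k)-\rho$$
whenever $j<l<k$ lie in the domain of a ruler $\sigma$ of the family and $\sigma(l)=(1-p)\sigma(j)+p\,\sigma(k)$.

**Lemma 3.** *For $0<\gamma\le1$ there is a nondecreasing $\gamma$-concave $u:I\to[0,1]$ with $u(0)=0$ and $u(n)=1$ that has the following property. Let $\rho>0$, and let $\psi:I\to[0,1]$ be nondecreasing and $\rho$-concave. For $a<i<b$ in $I$ and $q\in[0,1]$,*
$$u(i)>(1-q)u(a)+q\,u(b)\quad\Longrightarrow\quad\psi(i)\ge(1-q)\psi(a)+q\,\psi(b)-\rho/\gamma .$$

*Proof.* Call a function $I\to[0,1]$ *admissible* if it is nondecreasing, $\gamma$-concave and equal to $1$ at $n$. Let $u$ be the pointwise infimum of the admissible functions. Then $u$ is admissible. Also $u(0)=0$, because the indicator of $I\setminus\{0\}$ is admissible.

Assume the left side of the implication, so that $u(a)<u(b)$. If $\psi(b)-\psi(a)\le\rho/\gamma$, the conclusion follows from $\psi(i)\ge\psi(a)$. Otherwise put
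$$\lambda=\frac{u(b)-u(a)}{\psi(b)-\psi(a)},\qquad\chi=u(a)+\lambda\bigl(\psi-\psi(a)\bigr).$$
Then $\chi$ is $\lambda\rho$-concave, $\lambda\rho\le\gamma$, and $\chi=u$ at $a$ and at $b$. Define $u'=\min(u,\chi+\lambda\rho)$ on $I\cap[a,b]$ and $u'=u$ elsewhere. This function is nondecreasing, takes values in $[0,1]$, and has $u'(n)=1$. We show that it is $\gamma$-concave.

Take $j<l<k$ in the domain of a ruler $\sigma$. Let $\ell$ be the affine function of $\sigma$ that agrees with $u'$ at $j$ and $k$. Since $u\ge u'$ and $u$ is $\gamma$-concave, $u\ge\ell-\gamma$ between $j$ and $k$. This settles the case $u'(l)=u(l)$.

In the other case, $a<l<b$ and $u'(l)=\chi(l)+\lambda\rho$. Put $j'=\max(j,a)$ and $k'=\min(k,b)$.

- If $j'=j$, then $\chi(j')\ge u'(j)-\lambda\rho\ge\ell(j')-\gamma$.
- If $j'=a>j$, then $\chi(j')=u(a)\ge\ell(j')-\gamma$.

In the same way $\chi(k')\ge\ell(k')-\gamma$. The $\lambda\rho$-concavity of $\chi$ at $j'<l<k'$ now gives $u'(l)\ge\ell(l)-\gamma$.

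So $u'$ is admissible, and therefore $u\le u'$. In particular,
$$\chi(i)+\lambda\rho\ge u(i)>u(a)+q\bigl(u(b)-u(a)\bigr).$$
Subtracting $u(a)$ and dividing by $\lambda$ gives the conclusion with error $\rho\le\rho/\gamma$. ∎

### A.4 Removing the Number of Outcomes

**Lemma 4.** *Let $\eta>0$, and let $\mathcal B$ be a set of pairs of lotteries. Suppose that for every reward $u$, some $(P,Q)\in\mathcal B$ has $\langle u,P-Q\rangle>2\eta$. Then $\mathcal B$ has a subset of at most $1/\eta+2$ pairs such that, for every reward $u$, one of them has $\langle u,P-Q\rangle>\eta$.*

*Proof.* By compactness of the set of rewards, we may assume that $\mathcal B$ is finite. The minimax theorem gives a mixture $(\bar P,\bar Q)$ of its pairs with $\bar P_t-\bar Q_t>2\eta$ for all $t$.

Group the indices $t$ by the value of $\lfloor\bar P_t/\eta\rfloor$. Tails are monotone, so the groups are intervals, and there are at most $1/\eta+1$ of them. Each group $[t',t'']$ satisfies $\bar P_{t''}-\bar Q_{t'}>\eta$.

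By Carathéodory's theorem, a mixture $(\tilde P,\tilde Q)$ of at most $1/\eta+2$ pairs has the same values of these differences. For $t\in[t',t'']$ we get $\tilde P_t-\tilde Q_t\ge\tilde P_{t''}-\tilde Q_{t'}>\eta$. Hence $\langle u,\tilde P-\tilde Q\rangle>\eta$ for every reward $u$, which proves the claim. ∎

### A.5 Completing the Proof

Let $0<\eta\le1/4$. We show that a $4\eta$-hidden reward exists if $H\ge C_0\eta^{-11}\ln^3(1/\eta)$, for an absolute constant $C_0$. This implies the theorem, since every pair is $1$-realized and $\ln^3(1/\eta)=O(1/\eta)$.

Call a pair *simple* if one of its lotteries is $e_i$ and the other is $(1-q)e_a+qe_b$, with $a<i<b$ and $q\in[0,1]$. Let $\mathcal B$ be the set of simple pairs that are not $\eta$-realized.

**Claim.** *Some reward $u$ satisfies $\langle u,P-Q\rangle\le2\eta$ for all $(P,Q)\in\mathcal B$.*

The claim suffices. Consider the polytope of pairs with $\langle u,P-Q\rangle\ge3\eta$. Its vertices lie on edges of $\Delta\times\Delta$. At a vertex, one lottery is therefore sure and the other has at most two outcomes. Either the two are comparable, in which case $P\ge Q$, or they form a simple pair outside $\mathcal B$. By convexity, the whole polytope is $\eta$-realized.

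If now $\langle u,P\rangle\ge\langle u,Q\rangle$, the pair
$$\bigl((1-3\eta)P+3\eta e_n,\ (1-3\eta)Q+3\eta e_0\bigr)$$
lies in this polytope. Hence $(P,Q)$ is $4\eta$-realized.

*Proof of the claim.* Suppose it is false. Lemma 4 gives pairs $(P^j,Q^j)\in\mathcal B$, for $1\le j\le N\le1/\eta+2$, such that
$$\max_j\,\langle u,P^j-Q^j\rangle>\eta\quad\text{for every reward }u.\tag{5}$$
By Lemma 1(d), there are rewards $w_j$ with
$$f^H_{w_j}(P^j+\eta\mathbf 1)\le\langle w_j,Q^j\rangle-\eta.\tag{6}$$
Let $a_j<i_j<b_j$ be the outcomes of pair $j$, and put $R_j(q)=(1-q)e_{a_j}+qe_{b_j}$. Let $I$ consist of all these outcomes together with $0$ and $n$. Let $\mathcal X\subset\Delta$ be the union of the $N$ segments $R_j([0,1])$ and the $N$ points $e_{i_j}$. We regard the points as constant segments.

Set $\delta=\eta^2/7$ and $L=L(\delta)$, and define
$$F_j^\tau(P)=f_{w_j}^{\tau L}(P+\eta\mathbf 1).$$
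By Lemma 1(b), these functions are $(1/\eta)$-Lipschitz on $\Delta$ in the maximum norm.

*Step 1: a time at which little changes.* Suppose that $F_j^{\tau+1}-F_j^\tau$ exceeds $\delta$ somewhere on one of the $2N$ segments. This difference is nonnegative and $(2/\eta)$-Lipschitz in the parameter $q$. Its integral over $q\in[0,1]$ is therefore at least $\eta\delta^2/8$.

For a fixed $j$ and a fixed segment, these integrals sum over $\tau$ to at most $1$. So in total, at most $16N^2/(\eta\delta^2)=O(\eta^{-7})$ values of $\tau$ are affected. Since $L=O(\eta^{-4}\ln^3(1/\eta))$, a large enough $C_0$ ensures that some $\tau$ with $(\tau+1)L\le H$ satisfies
$$F_j^{\tau+1}\le F_j^\tau+\delta\quad\text{on }\mathcal X\text{, for all }j.\tag{7}$$
Fix this $\tau$ and write $F_j=F_j^\tau$.

*Step 2: a common order.* For $X,Y\in\mathcal X$, write $X\succeq Y$ if $F_k(X)\ge F_k(Y)-2\delta$ for all $k$. This relation is complete. Indeed, if $Y\succeq X$ fails, then (7) gives $F_j^{\tau+1}(Y)<F_j(X)-\delta$ for some $j$. Lemma 2 then gives $F_k^{\tau+1}(X)\ge F_k(Y)-\delta$ for every $k$, and (7) gives $X\succeq Y$.

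*Step 3: rulers.* For $i\in I\cap[a_j,b_j]$ with $i<b_j$, let $\sigma_j(i)$ be the least $q\in[0,1]$ with $R_j(q)\succeq e_i$. It exists because this condition is closed and holds at $q=1$. Put $\sigma_j(b_j)=1$. Then $\sigma_j$ is nondecreasing and $\sigma_j(a_j)=0$.

We also have $e_i\succeq R_j(\sigma_j(i))$. For $i=b_j$ or $\sigma_j(i)=0$, this follows from monotonicity. Otherwise it follows from completeness, by letting $q$ increase to $\sigma_j(i)$.

Now mix $\sigma_j$ with the function $(i-a_j)/(b_j-a_j)$, giving the latter a small positive weight. This makes $\sigma_j$ strictly increasing and keeps its end values. By continuity, if the weight is small enough,
$$\bigl|F_k(R_j(\sigma_j(i)))-F_k(e_i)\bigr|\le3\delta\quad\text{for all }j,k\text{ and }i\in I\cap[a_j,b_j].\tag{8}$$
Each $F_k\circ R_j$ is concave. By (8), the nondecreasing function $\psi_k(i)=F_k(e_i)$ is therefore $6\delta$-concave for the rulers $\sigma_1,\dots,\sigma_N$. Also $\psi_k\ge w_k$ on $I$, by Lemma 1(a).

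*Step 4: the contradiction.* Take $u$ from Lemma 3 with $\gamma=\eta$, and extend it monotonically to $O$. By (5), some $j$ has $\langle u,P^j-Q^j\rangle>\eta$. Write $a,i,b$ for the outcomes of this pair.

Suppose first that $P^j=R_j(q)$ and $Q^j=e_i$. Since $u$ is $\eta$-concave,
$$\langle u,R_j(q)\rangle>u(i)+\eta\ge\langle u,R_j(\sigma_j(i))\rangle .$$
Hence $q>\sigma_j(i)$. Monotonicity and (8) give $F_j(P^j)\ge\psi_j(i)-3\delta\ge\langle w_j,Q^j\rangle-3\delta$.

Suppose instead that $P^j=e_i$ and $Q^j=R_j(q)$. Then Lemma 3 gives
$$F_j(P^j)=\psi_j(i)\ge(1-q)\psi_j(a)+q\,\psi_j(b)-6\delta/\eta\ge\langle w_j,Q^j\rangle-6\eta/7 .$$

In both cases $f^H_{w_j}(P^j+\eta\mathbf 1)\ge F_j(P^j)>\langle w_j,Q^j\rangle-\eta$, which contradicts (6). ∎

## Appendix B: Proof of Theorem 2

Write $M_p=(1-p)e_0+pe_2$.

**Upper bound.** Let $0<\delta\le1$ and $H\ge L(\delta)$. Consider the following two conditions on $p\in[0,1]$:

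1. $f_v^H(e_1+\delta\mathbf 1)\ge\langle v,M_p\rangle-\delta$ for all rewards $v$;
2. $f_w^H(M_p+\delta\mathbf 1)\ge\langle w,e_1\rangle-\delta$ for all rewards $w$.

Both conditions are closed. The first holds at $p=0$ and the second at $p=1$. By Lemma 2 with $h_0=0$, $x=M_p+\delta\mathbf 1$ and $y=e_1+\delta\mathbf 1$, every $p$ satisfies at least one of them. Since $[0,1]$ is connected, some $p$ satisfies both. By Lemma 1(d), $(e_1,M_p)$ and $(M_p,e_1)$ are then $2\delta$-realized.

Put $u(1)=p$. The vertices of the polytope $\{(P,Q):\langle u,P\rangle\ge\langle u,Q\rangle\}$ are these two pairs and the pairs $(e_i,e_j)$ with $i\ge j$. So $u$ is $2\delta$-hidden. For large $H$ we can take $\delta=O(H^{-1/2}\ln^{3/2}H)$, and bounded $H$ is covered by the constant.

**Lower bound.** Let $z(P)=(P_1+P_2)/2$, and let $y(P)=P_1-P_2$ be the probability of the middle outcome. Define
$$U_h=z+\gamma_h\,y(1-y),\qquad\gamma_h=\tfrac18(1+h/H).$$
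We define the planner by induction on $h$. In a state $s=(T_1,\dots,T_A)\in\mathcal S_h$, it chooses a mixture of the lotteries $P_{T_a}$ that maximizes $U_h$. First-order optimality gives
$$U_h(P_{T_a})\le U_h(P_s)-\gamma_h\bigl(y(P_{T_a})-y(P_s)\bigr)^2\quad\text{for every }a.$$
When $s$ is drawn from $T\in\mathcal T_h$, we have
$$\mathbb E\,U_h(P_s)=U_h(P_T)-\gamma_h\,\mathbb E\bigl(y(P_s)-y(P_T)\bigr)^2 .$$

Run any policy in a problem $T\in\mathcal T_H$, and let $Q$ be its lottery. It visits a random sequence $T=T^H,s^H,T^{H-1},\dots,T^0,s^0$. Put $y_h=y(P_{T^h})$ and $y_h'=y(P_{s^h})$. Let $J$ be the sum of the squared increments of the sequence $y_H,y_H',\dots,y_0,y_0'$, plus $\frac1H\sum_{h<H}y_h(1-y_h)$. Add the two displayed relations along the run, and use $\gamma_h\ge\frac18$ and $\gamma_h-\gamma_{h-1}=\frac1{8H}$. This gives
$$z(Q)\le U_H(P_T)-\tfrac18\,\mathbb EJ.\tag{9}$$

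Call a run a *crossing* if $y_H\ge\frac34$ and $y_0'=0$, or if $y_H\le\frac14$ and $y'_0=1$. Every crossing has $J\ge2^{-8}H^{-1/2}$, by a discrete form of the Modica–Mortola estimate [14]. This is clear if some increment has size at least $\frac1{16}$.

Otherwise the sequence $y_H,y_{H-1},\dots,y_0$ passes through $[\frac38,\frac58]$ in steps shorter than $\frac18$. The steps that meet this interval have total length at least $\frac14$, and they end in $[\frac14,\frac34]$. Such a step of length $d$ contributes at least
$$\frac{d^2}2+\frac3{16H}\ge\frac d{2\sqrt H}$$
to $J$. So in this case $J\ge\frac18H^{-1/2}$.

For every reward $u$, one of the pairs $(e_1,M_{1/2})$ and $(M_{1/2},e_1)$ has $\langle u,P\rangle\ge\langle u,Q\rangle$. Suppose that one of them is $\varepsilon$-realized, with $\varepsilon\le\frac1{32}$, by a problem $T$ and a policy with lottery $Q$.

- For $(e_1,M_{1/2})$, we have $U_H(P_T)\le\frac12+\varepsilon-\frac14(1-y_H)$ and $z(Q)\ge\frac12-\varepsilon$. So (9) gives $\frac14(1-y_H)+\frac18\mathbb EJ\le2\varepsilon$. Thus $y_H\ge\frac34$, and a crossing has probability at least $Q_2\ge\frac14$.
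- For $(M_{1/2},e_1)$, we have $U_H(P_T)\le\frac12+\varepsilon-\frac14y_H$ and $z(Q)\ge1-\varepsilon-\frac12y(Q)$. So (9) gives $\frac14y_H+\frac12(1-y(Q))+\frac18\mathbb EJ\le2\varepsilon$. Thus $y_H\le\frac14$, and a crossing has probability $y(Q)\ge\frac14$.

In both cases $\varepsilon\ge\mathbb EJ/16\ge2^{-14}H^{-1/2}$. ∎

## Appendix C: Proof of Theorem 3

Put $\alpha=1-c$, and note that $c^{n/2}=\frac12$.

**Upper bound.** Let $u$ be any reward.

- If $u(n/2)\ge\frac12$, some $i$ with $n/2\le i<n$ has $u(i)\ge c\,u(i+1)$. Take $P=e_i$ and $Q=ce_{i+1}+\alpha e_0$.
- Otherwise, some $i<n/2$ has $1-u(i+1)\ge c\,(1-u(i))$. Take $P=ce_i+\alpha e_n$ and $Q=e_{i+1}$.

In both cases $\langle u,P\rangle\ge\langle u,Q\rangle$ and $\omega(P,Q)=\alpha$. Corollary 1 gives the bound.

**Lower bound.** Identify each outcome with its value under $u^*$. Any two values $x<y$ satisfy
$$y-x\ge\alpha\max(y,1-x).\tag{10}$$
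We must show that $\mathbb EX\ge\mathbb EY$ implies $\omega=\Pr(X\ge Y)\ge\alpha$.

Minimize $\omega$ subject to this constraint, first over the law of $X$ and then over the law of $Y$. Each step is a linear program over a simplex with one additional constraint. So we may assume that $X$ takes values $x_1\le x_2$ and $Y$ takes values $y_1\le y_2$. The constraint implies $x_2\ge y_1$. Let $R$ be the difference between the largest and the smallest of the four values.

*Case 1: $x_1<y_1$ or $x_2<y_2$.* If $x_1<y_1$, then $x_1$ is the smallest value, and (10) gives $y_1-x_1\ge\alpha R$. If $x_2<y_2$, then $y_2$ is the largest value, and (10) gives $y_2-x_2\ge\alpha R$. It follows that $Y-X\ge\alpha R$ whenever $X<Y$, and that $X-Y\le x_2-y_1\le cR$ always. Therefore
$$0\le\mathbb E(X-Y)\le\omega\,cR-(1-\omega)\alpha R .$$
Since $R>0$, this gives $\omega\ge\alpha$.

*Case 2: $x_1\ge y_1$ and $x_2\ge y_2$.* We may assume $x_1<y_2$, since otherwise $\omega=1$. Let $s$ and $t$ be the weights of $x_1$ and $y_2$, so that $\omega=1-st$. With $x=x_1$ and $y=y_2$, the inequalities $1-s(1-x)\ge\mathbb EX\ge\mathbb EY\ge ty$ give
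$$s(1-x)+ty\le1 .$$
This remains true if we raise $x$ to the value just below $y$. Then either $x\ge\frac12$ and $y=x/c$, or $1-y\ge\frac12$ and $1-x=(1-y)/c$. The two situations are symmetric under exchanging $(s,1-x)$ with $(t,y)$, so assume the first. If $st>c$, then
$$1\ge s(1-x)+\frac{tx}c>s(1-x)+\frac xs\ge\frac12\Bigl(s+\frac1s\Bigr)\ge1,$$
a contradiction. Hence $\omega\ge1-c$. ∎
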